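# From complete to almost-sure first-order monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order temporal logic $\mathrm{LTL}^{\mathrm{FO}}$ of Bauer, Küster and Vegliach admits no complete monitor construction. We ask how much of this difficulty remains when the trace is random. For every spawning automaton, and hence every $\mathrm{LTL}^{\mathrm{FO}}$ sentence, we show that there exists a monotonic monitor which reaches the right verdict with probability one, provided the source of the trace is stationary ergodic or an irreducible recurrent hidden Markov chain. The monitor depends on what the source can do, but not on its probabilities. The same statement is false for the standard first-order quantifier and for deterministic register automata, even when events are independent.

If formulae compare data only for equality, and the possible behaviours of the source are closed under renaming, the monitor can be taken to be computable. In this setting an unknown source costs a number of retracted verdicts that is bounded in terms of the formula. Finally, almost-sure model checking of one-register freeze LTL is decidable for such sources when a register automaton describes their possible prefixes, although ordinary model checking is undecidable.

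## 1 Introduction

A runtime monitor reads the events of a system and tries to tell, after finitely many of them, whether the whole execution satisfies a specification. For events that carry data, Bauer, Küster and Vegliach [2] developed the logic $\mathrm{LTL}^{\mathrm{FO}}$, whose quantifiers range over the values in the current event, and translated it into *spawning automata*. They require monitors to be monotonic, that is, never to take back a verdict. Having shown that good and bad prefixes cannot be recognised algorithmically, they settle for a sound but incomplete monitor, which they evaluate on randomly generated traces.

This suggests a question that does not seem to have been asked: *on random traces, does a monitor for $\mathrm{LTL}^{\mathrm{FO}}$ have to be incomplete at all?*

Undecidability is not the only obstacle. The policy $\mathsf G\,\forall x{:}p.\ \mathsf F q(x)$, for instance, has no good or bad prefix whatsoever. For propositional LTL and finite Markov chains, obstacles of this kind disappear with probability one [4, 15]. The usual argument builds a finite product chain, which is unavailable once there are infinitely many data values. Moreover, new values keep arriving, and each may carry a small risk of violating the policy.

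The answer is nevertheless that monitors can be complete almost surely. Call a source *steady* if almost all its traces have the same finite factors and repeat each of them infinitely often. We prove the following.

1. On a steady source, every spawning automaton has a monotonic monitor that almost surely stops with the right verdict (Theorem 1). This is an existence result, and it puts no restriction on levels, functions or interpreted predicates.
2. The result fails for quantification over the whole domain, for past operators, and for deterministic register automata (Theorem 2).
3. Suppose equality is the only interpreted symbol and the factors of the steady source are closed under renaming. Then one of finitely many explicit monitors works (Theorem 3). A single algorithm serves all such sources with boundedly many retractions, and exponentially many can be necessary (Theorem 4). For independently drawn values, we determine when the time to a verdict always has a polynomial tail (Theorem 5).
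4. For the same formulae and independent events of full support, almost-sure truth is complete for the sets truth-table reducible to the halting problem (Theorem 6). With one variable over data words it is decidable, even for steady sources described by register automata (Theorem 7).

Our verdicts are relative to the source, so they need not identify good or bad prefixes in the absolute sense. Steadiness also excludes systems whose identifiers are never reused.

We treat the propositional case in §2, recall the logic and its automata in §3, and turn to the first-order case in §4. Monitors are constructed in §5, and decision problems are the subject of §6. Earlier work is discussed in §7. Proofs that are only outlined in the text are given in full in the appendix.

## 2 Almost-sure monitoring in the propositional case

The definitions in this section apply to any countable alphabet $\Sigma$. For a finite or infinite trace $w=w_0w_1\ldots$, we write $w^i$ for the suffix $w_iw_{i+1}\ldots$. A *factor* of $w$ is a non-empty finite word $w_i\ldots w_j$.

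**Definition 1.** A *monitor* is a function $M:\Sigma^*\to\{\top,\bot,?\}$. A *retraction* is a step from $u$ to $u\sigma$, where $\sigma\in\Sigma$, such that $M(u)\neq{?}$ and $M(u\sigma)\neq M(u)$. A monitor without retractions is *monotonic*. We say that $M$ *decides* $L\subseteq\Sigma^\omega$ *on* $w$ if, on all sufficiently long prefixes of $w$, it returns $\top$ when $w\in L$ and $\bot$ when $w\notin L$.

A monotonic monitor can thus stop at its first verdict.

**Definition 2.** An infinite trace is *recurrent* if each of its factors occurs in it infinitely often. A *recurrence class* is a non-empty set $X$ consisting of all recurrent traces with a given set of factors, denoted $\mathrm{Fac}(X)$. A *source* is a Borel probability measure $P$ on $\Sigma^\omega$. It is *steady* if some recurrence class, called the class of $P$, has probability one.

Recurrence classes are closed under taking suffixes. Hence every word in $\mathrm{Fac}(X)$ is a prefix of some trace in $X$. The traces with factor set $\Sigma^+$ are called *rich*, and they form one class.

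Every stationary ergodic source is steady: almost surely, the words of positive probability occur infinitely often and the others never. This covers independent, identically distributed (i.i.d.) letters. The sequence of labels visited by an irreducible recurrent Markov chain with countably many states is also steady, since every finite path of the chain is almost surely traversed infinitely often. The chain may be null recurrent, and the labels need not reveal its states.

**Definition 3.** A function on $X\subseteq\Sigma^\omega$ is *prefix-determined* if every $w\in X$ has a prefix $u$ such that the function is constant on $X\cap u\Sigma^\omega$. A language is prefix-determined on $X$ if its characteristic function is.

If $L$ is prefix-determined on $X$, a monotonic monitor decides it on every trace in $X$. The monitor waits until $X\cap u\Sigma^\omega$ is non-empty and either contained in $L$ or disjoint from it.

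The following fact is essentially contained in Semënov's work on recurrent words [13]. The appendix proves it in the form needed here.

**Lemma 1.** *Over a finite alphabet, every $\omega$-regular language is prefix-determined on every recurrence class.*

*Proof (Idea).* In a finite semigroup recognising the language, wait for a prefix that generates the smallest ideal generated by any factor.

## 3 $\mathrm{LTL}^{\mathrm{FO}}$ and spawning automata: definitions and notation

The notions in this section are those of [2]. An *action* is a ground atom $p(\mathbf d)$, where the operator $p$ comes from a finite signature and $\mathbf d$ is a tuple of data values. An *event* is a finite set of actions.

Our effective results concern the *pure* fragment of $\mathrm{LTL}^{\mathrm{FO}}$. It has the single domain $D=\{1,2,\ldots\}$, its letters are events, and its formulae are

$$\varphi::=\top\mid p(\mathbf x)\mid x=y\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\forall\mathbf x{:}p.\ \varphi .$$

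For a valuation $v$, we have $w,v\models p(\mathbf x)$ iff $p(v(\mathbf x))\in w_0$, and

$$w,v\models\forall\mathbf x{:}p.\ \varphi\quad\text{iff}\quad w,v[\mathbf x\mapsto\mathbf d]\models\varphi\ \text{ for all }p(\mathbf d)\in w_0 .$$

The other connectives have their LTL meaning, and variables may be reused. We use the abbreviations $\exists$, $\mathsf F$, $\mathsf G$ and $\alpha\,\mathsf W\beta=(\alpha\,\mathsf U\beta)\vee\mathsf G\alpha$. On finite traces, $\mathsf X\varphi$ is false at the last position. By the *standard quantifier* we mean $\forall x$ ranging over all of $D$. It is not part of $\mathrm{LTL}^{\mathrm{FO}}$.

The full logic also has sorts, function symbols and interpreted predicates. The predicates may change over time, so a letter then consists of an event together with the current interpretation.

**Definition 4.** A *spawning automaton* (SA) of level $l\in\mathbb N_0$ over a countable alphabet $\Sigma$ has a finite set of states $Q$, initial states $Q_0$, a transition function $\delta_\to:Q\times\Sigma\to2^Q$, and a generalised Büchi condition $\mathcal F$. It also has a function $\delta_\downarrow$ that maps each pair in $Q\times\Sigma$ to a finite positive Boolean formula over SAs of level less than $l$. For $l=0$ this formula is $\top$.

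The SA accepts $w$ if it has a run $\rho$ on $w$ that satisfies $\mathcal F$ and meets all its obligations. The latter means that, for every $i$, the formula $\delta_\downarrow(\rho(i),w_i)$ is true when each SA in it is read as the statement that this SA accepts $w^i$.

Every sentence of the full logic has an SA accepting exactly its models [2, Theorem 6]. General SAs need not be finitely described: the spawned automata may depend arbitrarily on the letter, and their sizes may be unbounded.

Finally, a *data word* is a trace over unary operators in which every event is a single action. A *register automaton* [10] is a nondeterministic finite automaton on data words with finitely many registers, all initially empty. A transition $(q,p,T,W,q')$ can read $p(d)$ if $T$ is exactly the set of registers holding $d$. It then stores $d$ in the registers in $W$.

## 4 Almost-sure monitoring in the first-order case

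**Theorem 1.** *The language of every SA is prefix-determined on every recurrence class $X$. Hence there is a monotonic monitor, depending only on the SA and on $X$, that decides it almost surely for every steady source with class $X$.*

*Proof.* We use induction on the level. For $w\in X$, let

$$g(w)=\{(q,q')\mid q'\in\delta_\to(q,w_0)\text{ and }\delta_\downarrow(q,w_0)\text{ is true on }w\}.$$

Once $w_0$ is fixed, $g(w)$ depends only on the acceptance of $w$ by finitely many SAs of lower level. At level $0$ there are none. So $g$ is prefix-determined on $X$.

Define the trace $b(w)=g(w^0)g(w^1)\ldots$ over the finite alphabet $2^{Q\times Q}$. Since $X$ is closed under suffixes, the first $n$ letters of $b(w)$ are a prefix-determined function of $w$, for each $n$. The SA accepts $w$ iff some path through the relations $b(w)_0,b(w)_1,\ldots$ starts in $Q_0$ and satisfies $\mathcal F$. This is an $\omega$-regular property of $b(w)$.

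We claim that $b$ maps $X$ into a single recurrence class. Suppose that $y$ occurs in $b(w)$ at position $i$. Then $w^i$ has a non-empty prefix $z$ such that $b$ maps every trace in $X\cap z\Sigma^\omega$ to a trace beginning with $y$. The word $z$ occurs infinitely often in every $w'\in X$, and the suffixes starting at these occurrences lie in $X$. Thus $y$ occurs infinitely often in $b(w')$, which proves the claim.

By Lemma 1, a finite prefix of $b(w)$ determines acceptance within that class. A finite prefix of $w$ in turn determines this prefix within $X$. ∎

Write $\mathrm{Pre}(P)$ for the set of non-empty finite traces $u$ with $P(u\Sigma^\omega)>0$. If $P$ is steady with class $X$, then almost every trace lies in $X$ and has all its non-empty prefixes in $\mathrm{Pre}(P)$. Consequently $\mathrm{Fac}(X)$ is the set of factors of words in $\mathrm{Pre}(P)$.

**Corollary 1.** *Let $L$ be accepted by an SA and let $P$ be steady. Whether $P(L)=1$ depends only on $L$ and $\mathrm{Pre}(P)$. If $P$ is i.i.d. and gives every letter positive probability, then $P(L)=1$ iff $L$ contains all rich traces iff $L$ is comeagre.*

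*Proof.* Consider the traces in the class of $P$ whose non-empty prefixes all lie in $\mathrm{Pre}(P)$. If they all belong to $L$, then $P(L)=1$. If one does not, a determining prefix of it shows that $P(L)<1$.

For the last equivalence, the rich traces form a dense $G_\delta$ set. If $L$ misses one of them, it misses all rich traces in some cylinder $u\Sigma^\omega$, and these form a non-meagre set. ∎

Theorem 1 does not extend to the neighbouring formalisms for data, nor to transient sources.

**Theorem 2.** *In each of the following cases, no monotonic monitor decides the property almost surely:*

*(a) $\forall x.\ \neg\mathit{close}(x)\,\mathsf W\,\mathit{open}(x)$, with the standard quantifier, for a suitable i.i.d. source of data words;*

*(b) a safety language of a deterministic automaton with two registers, for a suitable i.i.d. source of data words;*

*(c) $\mathsf{XG}\neg a$, for any irreducible transient Markov chain in which $a$ labels only the initial state.*

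*Proof (Idea).* Each property holds with positive probability but can always still be violated. In (b), the automaton trades the value it holds for ever rarer ones.

On data words, the property in (a) can also be written $\mathsf G\,\forall x{:}\mathit{close}.\ \mathsf O\,\mathit{open}(x)$, where $\mathsf O$ means "at some time in the past". One past operator therefore destroys Theorem 1.

It also follows that no SA accepts the languages in (a) and (b), even up to a null set. In particular, no number of variables and no choice of interpreted predicates lets $\mathrm{LTL}^{\mathrm{FO}}$ say, on infinite data words, that nothing is closed before it has been opened.

## 5 Monitoring pure $\mathrm{LTL}^{\mathrm{FO}}$

Call a recurrence class $X$ *symmetric* if $\mathrm{Fac}(X)$, and hence $X$, is closed under permutations of $D$. A source is *symmetric* if it is steady and has a symmetric class. This constrains only what can happen; different values may have different probabilities. For a symmetric class, a monitor needs just finitely many bits of information about the source.

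### 5.1 Monitor construction for a known class

Fix a pure sentence $\varphi$. A *flag* is a pair $(\theta,\eta)$, where $\theta=\alpha\,\mathsf U\beta$ is a subformula of $\varphi$ and $\eta$ is an equivalence relation on the free variables of $\theta$. A valuation has *type* $\eta$ if it identifies exactly those free variables of $\theta$ that $\eta$ does. The flags of a class $X$ are

$$Z_X=\{(\alpha\,\mathsf U\beta,\eta)\mid w,v\models\beta\text{ for some }w\in X\text{ and some }v\text{ of type }\eta\}.$$

For any set $Z$ of flags, we evaluate subformulae on finite traces. Order the verdicts by $\bot<{?}<\top$. Let $\wedge$ and $\vee$ be minimum and maximum, and let $\neg$ exchange $\top$ and $\bot$. For empty $u$, put $E_Z(\psi,v,u)={?}$. For non-empty $u$, atoms take their truth value at $u_0$, the function $E_Z$ commutes with $\neg$ and $\wedge$, and

$$E_Z(\mathsf X\alpha,v,u)=E_Z(\alpha,v,u^1),\qquad E_Z(\forall\mathbf x{:}p.\,\alpha,v,u)=\bigwedge_{p(\mathbf d)\in u_0}E_Z(\alpha,v[\mathbf x\mapsto\mathbf d],u).$$

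For $\theta=\alpha\,\mathsf U\beta$ and $v$ of type $\eta$, put

$$E_Z(\theta,v,u)=\begin{cases}E_Z(\beta,v,u)\vee\big(E_Z(\alpha,v,u)\wedge E_Z(\theta,v,u^1)\big)&\text{if }(\theta,\eta)\in Z,\\ \bot&\text{otherwise.}\end{cases}$$

Three properties follow by induction on the formula and, for $\mathsf U$, on $|u|$:

- $E_Z(\psi,v,\cdot)$ is a monotonic monitor.
- It depends only on the flags of the subformulae of $\psi$, including $\psi$ itself, and on the values of its free variables.
- Applying a permutation of $D$ to both $v$ and $u$ leaves the value unchanged.

**Lemma 2.** *Let $X$ be symmetric.*

*(i) If $Z$ and $Z_X$ agree on the subformulae of $\psi$, then for every $v$ the monitor $E_Z(\psi,v,\cdot)$ decides $\{w\mid w,v\models\psi\}$ on every trace in $X$.*

*(ii) Let $\theta=\alpha\,\mathsf U\beta$, let $v$ have type $\eta$, and let $Z$ and $Z_X$ agree on the subformulae of $\beta$. Then $(\theta,\eta)\in Z_X$ iff $E_Z(\beta,v,z)=\top$ for some $z\in\mathrm{Fac}(X)$.*

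*Proof (Idea).* If $\beta$ can hold at all, it has a finite witness. A renamed copy of this witness occurs in every trace of $X$.

Write $M_Z(u)=E_Z(\varphi,v,u)$, where the choice of $v$ is immaterial.

**Theorem 3.** *For every pure sentence $\varphi$, the finitely many monitors $M_Z$ are monotonic and, for fixed $\varphi$, computable in polynomial time. For every symmetric class $X$, the monitor $M_{Z_X}$ decides $\varphi$ on all of $X$.*

*Proof.* Tabulate $E_Z$ over subformulae, positions, and valuations into the values of $u$. Correctness is Lemma 2(i). ∎

For $\mathsf G\,\forall x{:}p.\ \mathsf Fq(x)$ and the rich traces, the flag of the inner eventuality is set. The flag of the outer one, which looks for a violation, is not. The verdict is therefore $\top$ after one event. In contrast, the verdict for

$$\varphi_{\mathrm{race}}=\forall x{:}p.\ \mathsf X(\neg p(x)\,\mathsf U\,q(x))$$

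depends on the trace.

### 5.2 Monitor construction for an unknown class

If the class is unknown, the flags can be read off the trace itself.

**Algorithm R** (*Monitor with retractions*). The algorithm takes a pure sentence $\varphi$ and prints a verdict after every event.

**R1.** [Initialise.] List the until-subformulae $\theta_j=\alpha_j\,\mathsf U\beta_j$, for $1\le j\le m$, so that each comes after its proper subformulae. Let $u$ be empty.

**R2.** [Read.] Append the next event to $u$, and set $Z=\emptyset$.

**R3.** [Collect flags.] For $j=1,\ldots,m$ and each type $\eta$, add $(\theta_j,\eta)$ to $Z$ if $E_Z(\beta_j,v,u^i)=\top$ for some $i<|u|$ and some $v$ of type $\eta$.

**R4.** [Report.] Print $M_Z(u)$ and go to R2. ▯

If $\varphi$ has $k$ variables, step R3 need only try the values in $u$ and $k$ further ones. Each round thus takes polynomial time for fixed $\varphi$.

**Theorem 4.** *Let $\varphi$ be a pure sentence with $k$ variables and $m$ until-subformulae. Algorithm R decides $\varphi$ on every trace of every symmetric class. On any trace at all, it makes fewer than $(k!+1)^m$ retractions.*

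*Conversely, there are pure sentences $\varphi_n$ with $O(n)$ symbols such that any monitor deciding $\varphi_n$ almost surely for all symmetric i.i.d. sources makes at least $2^n-1$ retractions on some trace.*

*Proof (Idea).* The numbers of flags, listed from the innermost formula outwards, increase lexicographically. The sentence $\varphi_n$ says that the largest $n$-bit number encoded in the trace is odd.

### 5.3 Time to a verdict

A *$\nu$-source* emits independent single actions. It draws the operator from a fixed distribution and each argument independently from a distribution $\nu$ on $D$. Both distributions have full support, so the source is symmetric. Let $\tau$ be the number of events a monitor reads up to its first verdict.

**Theorem 5.** *Let $P$ be a $\nu$-source with class $X$.*

*(i) If $\sum_d\nu(d)^{1-\varepsilon}<\infty$ for some $\varepsilon\in(0,1)$, then for every pure sentence there is a $\delta>0$ such that $M_{Z_X}$ satisfies $P(\tau>n)=O(n^{-\delta})$.*

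*(ii) Otherwise, if the signature contains unary operators $p$ and $q$, no monotonic monitor that decides $\varphi_{\mathrm{race}}$ almost surely satisfies such a bound.*

*Proof (Idea).* The waiting time for a witness is polynomial in the inverse probabilities of the values involved. Polynomial bounds survive nesting.

Case (i) includes all geometric and Zipf distributions. The proof also shows that the *expected* value of $\tau$ for $\varphi_{\mathrm{race}}$ is infinite for every $\nu$.

## 6 Complexity of almost-sure truth

**Definition 5.** The *almost-sure problem* is defined as follows.

**Input:** A pure sentence $\varphi$ and its signature.

**Question:** Does $\varphi$ have probability one for the i.i.d. sources that give every event positive probability?

By Corollary 1, all these sources give the same answer. For comparison, truth on *all* infinite traces is $\Pi^1_1$-hard, because the pure logic contains freeze LTL with two registers [5].

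**Theorem 6.** *(i) The almost-sure problem is many-one complete for the sets that are truth-table reducible to the halting problem. In particular, it lies in $\Delta^0_2$.*

*(ii) No algorithm turns every pure sentence into a program for a monotonic monitor that decides it almost surely for these sources.*

*(iii) If the standard quantifier is added, true first-order arithmetic reduces to the almost-sure problem.*

*Proof (Idea).* The upper bound comes from Algorithm R, and the lower bounds in (i) and (ii) from Trakhtenbrot's theorem. In (iii), a value names the event that follows its first occurrence.

The finitely many bits required by Theorem 3 thus cannot be computed in general. They can be computed for sentences with one reusable variable over data words.

This fragment is freeze LTL with one register. Storing the current value is expressed by ${\downarrow}\psi=\bigwedge_p\forall x{:}p.\,\psi$, and testing it by ${\uparrow}=\bigvee_pp(x)$. The label $p$ is expressed by $\exists x{:}p.\top$. Conversely, $\forall x{:}p.\,\psi$ is $p\to{\downarrow}\psi$, and $p(x)$ is $p\wedge{\uparrow}$. Demri and Lazić [5] proved that satisfiability for this logic is decidable but not primitive recursive over finite data words, and undecidable over infinite ones.

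**Definition 6.** The *almost-sure model checking problem* is defined as follows.

**Input:** A pure one-variable sentence $\varphi$, and a register automaton that is promised to accept exactly $\mathrm{Pre}(P)$ for some steady source $P$ of data words.

**Question:** Is $P(\varphi)=1$?

An example of such a source is a bounded queue that at random either answers its oldest request or receives a new one, with an identifier drawn from $\nu$.

**Theorem 7.** *The almost-sure model checking problem is decidable, but not primitive recursive. Moreover, a monotonic monitor that decides $\varphi$ almost surely for $P$ can be computed from the input.*

*Proof (Idea).* Each flag is determined by one satisfiability test over finite data words.

By [5], asking whether *all* infinite traces of the system satisfy $\varphi$ is undecidable, already for the system that can produce every data word.

## 7 Related work

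The logic, the automata and the requirement of monotonicity are taken from [2]. Quantification over the current event also appears in the work of Hallé and Villemaire [9]. In [2] it is motivated as a built-in substitute for the domain independence that Chomicki [3] demands of the standard quantifier. Theorem 2(a) separates the two approaches, since its property is domain independent.

For propositional properties the probabilistic picture is classical. Courcoubetis and Yannakakis [4] solve LTL model checking for finite Markov chains by eliminating temporal operators from the inside out. Staiger [15] relates rich words, measure and category for $\omega$-regular languages, and Varacca and Völzer [16] show that probability one and topological largeness coincide for such properties of finite systems. Semënov [13] shows that the monadic theory of a recurrent word is decidable if the word and its set of factors are.

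Theorem 1 and Corollary 1 carry prefix determination and the agreement of measure and category over to non-regular languages on infinite alphabets. The additional step is that the obligations of an SA turn a recurrence class into a set of recurrent traces with common factors over a finite alphabet. Our flags are a first-order relative of the guessed sets of recurring subformulae of Esparza, Křetínský and Sickert [7].

Monitors that are right with probability one on a given stochastic system are studied by Sistla, Žefran and Feng [14] under the name of strong monitorability. Esparza, Kiefer, Křetínský and Weininger [6] consider $\omega$-regular properties of unknown finite Markov chains. Bounding the number of retractions goes back to Putnam's trial-and-error predicates [12].

For first-order specifications, Gianola, Montali and Winkler [8] identify fragments with effective anticipatory monitors, using a finite-trace semantics and all possible continuations. Our results concern infinite traces and weaken the guarantee in order to cover the whole logic. Theorem 7 relies on the finite-word procedure of Demri and Lazić [5]. A similar gain in decidability through probabilities is known for lossy channel systems [1], where the specification is finite-state.

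## 8 Conclusions

On steady sources, every $\mathrm{LTL}^{\mathrm{FO}}$ sentence is almost surely settled by a finite prefix. The reason lies in the shape of spawning automata: each event creates finitely many obligations, all of which concern the future and have a lower level. Table 1 summarises the consequences.

**Table 1.** Overview of results. The last column refers to i.i.d. sources of full support.

| | Almost-sure monotonic monitors for all steady sources | Truth on all traces [5] | Almost-sure truth |
|---|---|---|---|
| One variable, data words | Yes | Undecidable | Decidable, not primitive recursive |
| Pure $\mathrm{LTL}^{\mathrm{FO}}$ | Yes | $\Pi^1_1$-hard | Truth-table equivalent to halting |
| With the standard quantifier | No | $\Pi^1_1$-hard | Not arithmetical |

The monitors of Theorem 3 stop almost surely, so they use finite memory on almost every trace. We give no bound that is uniform over traces, and Algorithm R stores all it has read. We therefore do not claim trace-length independence in the sense of [2]. It remains open how little memory suffices, and whether Theorem 7 extends to register systems with transient behaviour.

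## References

1. P. A. Abdulla, N. Bertrand, A. Rabinovich, and Ph. Schnoebelen. Verification of probabilistic systems with faulty communication. *Inf. Comput.*, 202(2), 2005.
2. A. Bauer, J.-C. Küster, and G. Vegliach. From propositional to first-order monitoring. arXiv:1303.3645, 2013.
3. J. Chomicki. Efficient checking of temporal integrity constraints using bounded history encoding. *ACM Trans. Database Syst.*, 20(2), 1995.
4. C. Courcoubetis and M. Yannakakis. The complexity of probabilistic verification. *J. ACM*, 42(4), 1995.
5. S. Demri and R. Lazić. LTL with the freeze quantifier and register automata. *ACM Trans. Comput. Log.*, 10(3), 2009.
6. J. Esparza, S. Kiefer, J. Křetínský, and M. Weininger. Online monitoring ω-regular properties in unknown Markov chains. arXiv:2010.08347, 2020.
7. J. Esparza, J. Křetínský, and S. Sickert. A unified translation of linear temporal logic to ω-automata. *J. ACM*, 67(6), 2020.
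8. A. Gianola, M. Montali, and S. Winkler. Monitoring data-aware temporal properties (extended version). arXiv:2605.14666, 2026.
9. S. Hallé and R. Villemaire. Runtime monitoring of message-based workflows with data. In *Proc. EDOC*, 2008.
10. M. Kaminski and N. Francez. Finite-memory automata. *Theor. Comput. Sci.*, 134(2), 1994.
11. D. Perrin and J.-É. Pin. *Infinite Words*. Elsevier, 2004.
12. H. Putnam. Trial and error predicates and the solution to a problem of Mostowski. *J. Symb. Log.*, 30(1), 1965.
13. A. L. Semënov. Logical theories of one-place functions on the set of natural numbers. *Math. USSR Izv.*, 22, 1984.
14. A. P. Sistla, M. Žefran, and Y. Feng. Monitorability of stochastic dynamical systems. In *Proc. CAV*, 2011.
15. L. Staiger. Rich ω-words and monadic second-order arithmetic. In *Proc. CSL*, 1997.
16. D. Varacca and H. Völzer. Temporal logics and model checking for fairly correct systems. In *Proc. LICS*, 2006.

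## A Detailed proofs

### Lemma 1 (ω-regular languages)

*Proof.* We use two standard facts [11].

- For an $\omega$-regular $L$, there is a morphism $h$ from $\Sigma^+$ onto a finite semigroup $S$ such that membership of $x_0x_1\ldots$ in $L$, with all $x_i\in\Sigma^+$, depends only on the sequence $h(x_0),h(x_1),\ldots$.
- Let $S^1$ be $S$ with an identity adjoined, and write $I(s)=S^1sS^1$. If $I(r)=I(s)$, then $s\in rS^1$ implies $r\in sS^1$, and $s\in S^1r$ implies $r\in S^1s$.

Let $w$ lie in a recurrence class $X$. The ideals $I(h(u))$ decrease as $u$ runs through the non-empty prefixes of $w$. Fix a prefix $u$ at which they reach their final value $I$. Every $z\in\mathrm{Fac}(X)$ is a factor of a prefix of $w$, so $I\subseteq I(h(z))$. Equality holds if $u$ is a factor of $z$.

By Ramsey's theorem, $w=xy_1y_2\ldots$, where all $h(y_i)$ equal one idempotent $e$. By merging blocks we may assume that $u$ is a prefix of $x$ and that $s=h(x)$ satisfies $se=s$. As $w$ is recurrent, we may also assume that $u$ is a factor of $y_1$. Then $I(s)=I(e)=I$. The second fact gives $sS^1=h(u)S^1$, and $e=ts$ for some $t\in S^1$.

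Let $w'\in X$ also begin with $u$, and obtain $s',e',t'$ in the same way. Since $sS^1=s'S^1$, there are $a,a'\in S^1$ with $s'=sa$ and $s=s'a'$. Put $f=eae'$ and $g=e'a'e$. Then $sf=s'$ and $s'g=s$, so

$$fg=efg=tsfg=ts=e,\qquad gf=e'gf=t's'gf=t's'=e'.$$

Choose words $y,z$ with $h(y)=f$ and $h(z)=g$. The trace $x(yz)^\omega=xy(zy)^\omega$ has one factorisation with images $s,e,e,\ldots$ and another with images $s',e',e',\ldots$. Hence $w\in L$ iff $w'\in L$. ∎

### Theorem 2 (limits of almost-sure monitoring)

*Proof.* In each case we show that the property has positive probability, and that every word in $\mathrm{Pre}(P)$ extends to a word in $\mathrm{Pre}(P)$ all of whose continuations violate it. This suffices. A monotonic monitor that decides the property almost surely must return $\top$ on some word in $\mathrm{Pre}(P)$, and is then wrong with positive probability.

**(a)** Give $\mathit{open}(d)$ probability $\frac34 2^{-d}$ and $\mathit{close}(d)$ probability $\frac34 4^{-d}$. The first action carrying $d$ is $\mathit{close}(d)$ with probability $1/(2^d+1)$. These numbers sum to less than $1$, so the property has positive probability. Any finite trace can be extended by $\mathit{close}(d)$ for a new $d$.

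**(b)** There is one operator, and the value $d$ has probability $2^{-d}$. The automaton stores the first value as its *champion* and then repeats the following round.

It stores the next value different from the champion as a *challenger*. It reads on until either the challenger recurs or the champion occurs 49 times in a row. In the first case the challenger is dropped. In the second case the challenger is promoted to champion. The automaton then reads one more value and rejects if that value is the new champion.

The property is that the automaton never rejects. Clearly every finite trace extends to a rejected one. To bound the probability of rejection, let the rounds continue regardless of rejections.

Let the champion be $r$ and let $s\ne r$. Put $a=2^{-r}$, $b=2^{-s}$, $c=a^{49}$ and $\gamma=1+a+\dots+a^{48}\in[1,2]$. The value $s$ becomes the challenger with probability $b/(1-a)$.

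Cut the subsequent input into attempts, each ending at the first value other than $r$ or at the 49th consecutive $r$. An attempt promotes $s$ with probability $c$ and drops it with probability $\gamma b$. Thus there is almost surely a next champion, and it equals $s$ with probability proportional to

$$W(s)=\frac{bc}{c+\gamma b}.$$

We always have $W(s)\le c$. For $s\le49r$ we have $c\le b$, so $W(s)\ge c/3$. The total weight is therefore at least $(49r-1)c/3\ge16rc$, and no value has probability above $1/(16r)$. Consequently

$$\mathbb E[s^{-1/2}]\le\frac1{16r}\sum_{i=1}^{16r}i^{-1/2}\le\frac1{2\sqrt r}.$$

The champion $r_j$ after $j$ promotions thus satisfies $\mathbb E[r_j^{-1/2}]\le2^{-j}$. Since $2^{-r}\le\frac12r^{-1/2}$ for all $r\in D$, the probability of ever rejecting is at most $\sum_{j\ge1}\mathbb E[2^{-r_j}]\le\frac12$.

**(c)** By transience, the chain has positive probability of never returning to its initial state. By irreducibility, every finite path can be extended to that state. ∎

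### Lemma 2 (correctness of the evaluation)

*Proof.* We prove (i) by induction on $\psi$, and obtain (ii) along the way. Atoms are immediate. For $\neg$, $\wedge$, $\mathsf X$ and $\forall$, the value is computed from finitely many evaluations along $w$ or $w^1\in X$. All of these are eventually correct by induction.

Let $\theta=\alpha\,\mathsf U\beta$ and let $v$ have type $\eta$. We first derive (ii) from (i) for $\beta$. If $(\theta,\eta)\in Z_X$, then $\beta$ holds on some trace of $X$ under some valuation of type $\eta$. A permutation of $D$ takes that valuation to $v$ on the free variables of $\theta$. By symmetry, $w',v\models\beta$ for some $w'\in X$. By (i), some prefix $z$ of $w'$ has $E_Z(\beta,v,z)=\top$.

Conversely, any such $z\in\mathrm{Fac}(X)$ is a prefix of some $w'\in X$. Monotonicity and (i) give $w',v\models\beta$, so $(\theta,\eta)\in Z_X$.

Now we prove (i) for $\theta$ on $w\in X$. If $(\theta,\eta)\notin Z_X$, then $\beta$ fails under $v$ on every suffix of $w$, so $\bot$ is correct. Otherwise, the word $z$ from (ii) occurs in $w$ at some position $j$. On all long enough prefixes of $w$, the evaluations of $\alpha$ and $\beta$ at positions $0,\ldots,j$ are correct, and that of $\beta$ at $j$ is $\top$. So $\theta$ correctly evaluates to $\top$ at $j$. By the equivalence $\theta\equiv\beta\vee(\alpha\wedge\mathsf X\theta)$, it also evaluates correctly at $j-1,\ldots,0$. ∎

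### Theorem 4 (retractions)

*Proof.* Let $Z(u)$ be the set computed in R3, and let $Z_j(u)$ consist of its flags for $\theta_j$.

**Correctness.** Let $w$ lie in a symmetric class $X$. Suppose that on all long prefixes $u$ of $w$, the set $Z(u)$ agrees with $Z_X$ on $\theta_1,\ldots,\theta_{j-1}$. For these prefixes, every flag added for $\theta_j$ lies in $Z_X$ by Lemma 2(ii), since $u^i\in\mathrm{Fac}(X)$.

Conversely, every flag of $\theta_j$ in $Z_X$ has a witness $z$ that occurs in $w$. By monotonicity, the flag is added on all long prefixes. By induction on $j$, eventually $Z(u)=Z_X$, and Theorem 3 applies.

**Upper bound.** Each $M_Z$ is monotonic, so a retraction requires $Z(u\sigma)\neq Z(u)$. Let $j$ be the least index at which these sets differ. The flags of the subformulae of $\beta_j$ are unchanged, so every witness found in $u$ is still a witness in $u\sigma$. Hence $Z_j(u)\subsetneq Z_j(u\sigma)$.

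Every change therefore increases $(|Z_1|,\ldots,|Z_m|)$ lexicographically. There are at most $k!$ equivalence relations on $k$ variables, so there are fewer than $(k!+1)^m$ changes.

**Lower bound.** Let $p$ have arity $n+1$. For $\mathbf y=(y_0,\ldots,y_n)$, let $\mathrm{val}(\mathbf y)$ be the $n$-bit number whose $i$th digit, counted from the left, is $1$ iff $y_i=y_0$. Comparing two such numbers takes a Boolean formula with $O(n)$ symbols. Put

$$\varphi_n=\mathsf F\,\exists\mathbf y{:}p.\ \big(y_n=y_0\wedge\mathsf G\,\forall\mathbf z{:}p.\ \mathrm{val}(\mathbf z)\le\mathrm{val}(\mathbf y)\big).$$

For $0\le j<2^n$, let $P_j$ be an i.i.d. source whose possible events are exactly the sets $\{p(\mathbf d)\}$ with $\mathrm{val}(\mathbf d)\le j$. It is symmetric, and $P_j(\varphi_n)$ is $1$ for odd $j$ and $0$ for even $j$.

The monitor returns $\bot$ on some word in $\mathrm{Pre}(P_0)$. Every word in $\mathrm{Pre}(P_{j-1})$ also lies in $\mathrm{Pre}(P_j)$, and so has an extension in $\mathrm{Pre}(P_j)$ on which the monitor gives the verdict for $P_j$. We obtain a chain of $2^n$ prefixes with alternating verdicts. ∎

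### Theorem 5 (time to a verdict)

*Proof.* **(i)** Let $Z=Z_X$ and $C=\sum_d\nu(d)^{1-\varepsilon}$. For $t\ge1$, call $d$ *$t$-common* if $\nu(d)\ge1/t$. There are at most $t$ such values, and the others have total probability at most $Ct^{-\varepsilon}$.

Let $\tau(\psi,v)$ be the time of the first verdict of $E_Z(\psi,v,\cdot)$. We show by induction that there is a polynomially bounded function $f_\psi$ with

$$P\big(\tau(\psi,v)>f_\psi(t)\big)\le1/t$$

whenever $v$ gives $t$-common values to the free variables of $\psi$. For a sentence, this implies the claim.

Take $f=1$ for atoms, $f_{\neg\alpha}=f_\alpha$, $f_{\mathsf X\alpha}=f_\alpha+1$ and $f_{\alpha\wedge\beta}(t)=f_\alpha(2t)+f_\beta(2t)$.

For $\forall\mathbf x{:}p.\,\alpha$ with $p$ of arity $a$, choose a polynomially bounded $s\ge t$ with $aCs^{-\varepsilon}\le1/(2t)$. The first event is a $p$-action with an argument that is not $s$-common with probability at most $1/(2t)$. There are at most $s^a$ tuples of $s$-common values. By a union bound, the evaluations of $\alpha$ for all these tuples finish within $f_\alpha(2ts^a)$ steps, except with probability $1/(2t)$. So $1+f_\alpha(2ts^a)$ is a suitable bound.

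Let $\theta=\alpha\,\mathsf U\beta$. If the flag for $v$ is absent, one step suffices. For each flag of $\theta$ that is present, Lemma 2(ii) lets us fix a valuation $v_0$ of that type and a word $z_0\in\mathrm{Fac}(X)$ with $E_Z(\beta,v_0,z_0)=\top$. Fix also a sufficiently large finite set $D_0\subseteq D$. For any $v$ of the same type, some permutation takes $v_0$ to $v$ on the free variables of $\theta$ and takes all other values of $z_0$ into $D_0$.

The image $z$ of $z_0$ satisfies $E_Z(\beta,v,z)=\top$. It has probability at least $ct^{-b}$, for positive constants $b,c$ independent of $v$ and $t$. Consecutive blocks of length $|z_0|$ are independent. By Markov's inequality, $z$ therefore starts at a position below

$$N=|z_0|\,\lceil2t^{b+1}/c\rceil,$$

except with probability $1/(2t)$. Except with a further probability $1/(2t)$, all $2N$ evaluations of $\alpha$ and $\beta$ at positions below $N$ finish within $f_\alpha(4tN)+f_\beta(4tN)$ steps. If neither exception occurs, $\theta$ has a verdict after $N+f_\alpha(4tN)+f_\beta(4tN)$ events. Take the maximum over the finitely many flags.

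**(ii)** Consider any monotonic monitor that decides $\varphi_{\mathrm{race}}$ almost surely. Suppose the trace begins with $p(d)$ and $d$ has not recurred. The next action may be $p(d)$ or $q(d)$, and these force opposite truth values. So the monitor must still return $?$.

Let $a$ be the largest arity. An event contains $d$ with probability at most $a\nu(d)$. Given the first action $p(d)$, we thus have $\tau\ge1/(2a\nu(d))$ with probability at least $\frac12$. For every $\varepsilon\in(0,1]$ it follows that

$$\mathbb E[\tau^\varepsilon]\ge c_\varepsilon\sum_d\nu(d)^{1-\varepsilon}\qquad\text{for some }c_\varepsilon>0.$$

A tail bound $O(n^{-\delta})$ would make the left side finite for $\varepsilon<\delta$, contrary to the assumption. Taking $\varepsilon=1$ also shows that $\mathbb E[\tau]=\infty$ for every $\nu$. ∎

### Theorem 6 (the almost-sure problem)

*Proof.* **(i)** Let $X$ be the class of rich traces. By Corollary 1, the answer is positive iff the single flag of $\theta=\top\,\mathsf U\,\neg\varphi$ is absent from $Z_X$. Run Algorithm R for $\theta$ on a computable rich trace. By the proof of Theorem 4, the status of this flag converges to the correct one. It is initially absent and changes at most $B$ times, where $B$ is computable from $\varphi$.

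For $j=1,\ldots,B$, whether it changes at least $j$ times is an instance of the halting problem. The parity of the number of positive answers gives its final status. This is a truth-table reduction.

For hardness we use Trakhtenbrot's theorem: from a machine $T$ one can compute a relational first-order sentence that has a finite model iff $T$ halts. As in [2, Lemma 1], restrict its quantifiers to a new unary operator $\mathit{dom}$ and conjoin $\exists x{:}\mathit{dom}.\top$. The result $\psi_T$ has no temporal operators, and it is satisfied by some event iff $T$ halts.

Thus $\mathsf F\psi_T$ holds on all rich traces if $T$ halts, and on none otherwise. A truth-table reduction computes from its input a Boolean combination of statements "$T$ halts". Replacing each by $\mathsf F\psi_T$ gives a many-one reduction.

**(ii)** Every finite trace has positive probability. So every verdict of such a monitor for $\mathsf F\psi_T$ says correctly whether $T$ halts, and some finite trace receives a verdict. Searching for one would decide the halting problem.

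**(iii)** Let $p$ be unary and $r$ binary. Put

$$R(z,x,y)=\neg p(z)\,\mathsf U\,\big(p(z)\wedge\mathsf Xr(x,y)\big).$$

For fixed $z$, this defines the finite relation given by $r$ in the event after the first $p(z)$.

Let $T_1<T_2<\dots$ be the positions at which some action $p(d)$ occurs for the first time. Almost surely there are infinitely many. They are stopping times, and $T_j+1\le T_{j+1}$, so the events at the positions $T_j+1$ are i.i.d. with the original distribution. Almost surely, therefore, every finite binary relation on $D$ has the form $R(z,\cdot,\cdot)$.

Standard quantification over $z$ now simulates quantification over finite binary relations on $D$, and this interprets arithmetic. Numbers are finite sets up to bijection, and addition is disjoint union. Moreover, $|C|=|A|\cdot|B|$ iff there are functions $C\to A$ and $C\to B$ that jointly take each pair of values exactly once. Each arithmetical sentence thus translates into a sentence with probability $1$ if it is true and $0$ if it is false. ∎

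### Theorem 7 (almost-sure model checking)

*Proof.* Let $\mathcal R$ be the register automaton and $X$ the class of $P$. The language $\mathrm{Pre}(P)$ of $\mathcal R$ is closed under permutations of $D$, so $X$ is symmetric.

**Finite traces of $\mathcal R$.** We first show how to decide whether some word accepted by $\mathcal R$ satisfies a given one-variable sentence $\chi$. We use the standard device of labelling each position with a transition. Take one unary operator for each transition of $\mathcal R$. In $\chi$, replace $p(x)$ by a disjunction, and $\forall x{:}p$ by a conjunction, over the transitions that read $p$.

A formula over the labels alone says that the transitions form a path from an initial to a final state. For each register $r$, let $\mathit{test}_r$ and $\mathit{write}_r$ say that $r$ belongs to the set $T$, respectively $W$, of the current transition. Put $\mathit{ok}_r=(\mathit{test}_r\leftrightarrow{\uparrow})$. The path is a run iff, for every $r$, the following two formulae hold:

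$$\neg\mathit{test}_r\ \mathsf W\ (\mathit{write}_r\wedge\neg\mathit{test}_r),$$

$$\mathsf G\Big(\mathit{write}_r\to{\downarrow}\,\neg\mathsf X\neg\big(\mathit{ok}_r\ \mathsf W\ (\mathit{write}_r\wedge\mathit{ok}_r)\big)\Big).$$

The first handles the initially empty register. The second checks all tests after a write, up to and including the next write. The conjunction of all these formulae with the translated $\chi$ has one variable, so its satisfiability over finite data words is decidable [5].

**Verdicts as formulae.** Given $Z$, we define one-variable formulae $\psi^\top$ and $\psi^\bot$ such that, for non-empty finite $u$ and $c\in\{\top,\bot\}$, we have $u,v\models\psi^c$ iff $E_Z(\psi,v,u)=c$. With one variable, each until-subformula has a single flag.

| $\psi$ | $\psi^\top$ | $\psi^\bot$ |
|---|---|---|
| atom | $\psi$ | $\neg\psi$ |
| $\neg\alpha$ | $\alpha^\bot$ | $\alpha^\top$ |
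| $\alpha\wedge\beta$ | $\alpha^\top\wedge\beta^\top$ | $\alpha^\bot\vee\beta^\bot$ |
| $\mathsf X\alpha$ | $\mathsf X\alpha^\top$ | $\mathsf X\alpha^\bot$ |
| $\forall x{:}p.\,\alpha$ | $\forall x{:}p.\,\alpha^\top$ | $\exists x{:}p.\,\alpha^\bot$ |
| $\alpha\,\mathsf U\beta$, flag in $Z$ | $\alpha^\top\,\mathsf U\,\beta^\top$ | $\beta^\bot\,\mathsf U\,(\alpha^\bot\wedge\beta^\bot)$ |
| $\alpha\,\mathsf U\beta$, flag not in $Z$ | $\neg\top$ | $\top$ |

Each row follows by unfolding the definition of $E_Z$.

**Computing the flags.** Proceed from the inside out, and suppose the flags of the subformulae of $\beta$ are known. We claim that the flag of $\alpha\,\mathsf U\beta$ lies in $Z_X$ iff some $u\in\mathrm{Pre}(P)$ satisfies ${\downarrow}\mathsf F\beta^\top$. The latter is decidable by the first step.

If there is such a $u$, one of its suffixes is a witness for Lemma 2(ii). Conversely, suppose the flag lies in $Z_X$. Choose $w\in X$ with all non-empty prefixes in $\mathrm{Pre}(P)$, and let $v(x)$ be its first value. Lemma 2(ii) gives a witness $z$ for this $v$, and $z$ occurs in $w$. A prefix of $w$ ending in $z$ satisfies ${\downarrow}\mathsf F\beta^\top$.

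We can therefore compute $Z_X$, and with it the monitor $M_{Z_X}$. By Theorem 3, $P(\varphi)=1$ iff no word in $\mathrm{Pre}(P)$ satisfies $\varphi^\bot$. This is again decidable by the first step.

**Lower bound.** Given a one-variable sentence $\chi$, add a unary operator $\mathit{end}$ and put $e=\exists x{:}\mathit{end}.\top$. Obtain $\chi'$ by recursively replacing $\mathsf X\alpha$ with $\mathsf X(\neg e\wedge\alpha')$, and $\alpha\,\mathsf U\beta$ with $(\neg e\wedge\alpha')\,\mathsf U\,(\neg e\wedge\beta')$. A data word containing $\mathit{end}$ satisfies $\neg e\wedge\chi'$ iff its part before the first $\mathit{end}$ is non-empty and satisfies $\chi$.

Take a $\nu$-source. Its possible prefixes are all non-empty finite data words, and it almost surely emits $\mathit{end}$. Then $\neg(\neg e\wedge\chi')$ has probability one iff $\chi$ has no finite model. By [5], this cannot be decided in primitive recursive time. ∎
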